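# Risk Without an Objective: What FedeRage Computes When Its Threshold Moves Locally

Claude

*Autonomous unpublished manuscript*

**Abstract—** FedeRage makes federated averaging risk-averse by giving each client one extra scalar, a Conditional Value-at-Risk (CVaR) threshold, which is updated locally and averaged at the server. It is known to minimize a mean–CVaR objective when all its step sizes vanish. We ask what it computes when the threshold keeps a fixed *horizon* $\tau$, defined as its step size times the number of local steps. In general it minimizes nothing. For risk levels $\alpha<1/2$, an objective exists if and only if there is one client, or batches are full and either there are two clients or participation is full. In every other case the algorithm has cyclic preferences among models, and cycles of length three occur. It nevertheless converges. For every participation law, its long-run weights form a monotone operator of the losses, and for convex losses its averaged iterates approach the associated equilibria. With losses in $[0,B]$, the rate is $\mathcal O(\sqrt{(1+B/\tau)/T})$, plus a discretization error inversely proportional to the number of local steps. No smoothness or mixing assumption is needed.

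**Index Terms—** Federated learning, conditional value-at-risk, local updates, partial participation, monotone operators, variational inequalities.

## I. Introduction

Federated learning with unknown, uneven participation favors the clients that are heard most often. Rahimi and Kalogerias [1] counter this bias with FedeRage, in which a mini-batch receives a large weight when its loss exceeds a threshold $\beta$. Each client updates $\beta$ along with the model for $H$ local steps, and the server averages both. The algorithm has separate step sizes $\eta_\theta$ and $\eta_\beta$, and both are tuned in the experiments of [1]. The convergence theorem of [1] uses one common step size, which vanishes as the number of rounds grows.

The difference matters, because the threshold also keeps count of the weight that a client has received. It rises after every large weight and falls after every small one. A client whose threshold can reach its own loss quantile within a round therefore stops being upweighted. This effect is governed by $\tau=H\eta_\beta$, and reducing the model step does not remove it.

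One might expect the result to be a smoothed version of the intended objective. Instead, two clients with linear losses can already behave as follows. There are three models $A$, $B$, $C$ such that FedeRage converges to $A$ on the segment $AB$, to $B$ on $BC$, and to $C$ on $CA$. No objective function ranks models in this way.

### A. Prior Work

*Risk-averse federated learning.* Locally updated thresholds, based on the variational formula of [3], appear in [1], [2], [4]. The guarantees in [1], [4] make the threshold's local drift small and treat it as an error. Superquantile aggregation [5] reweights clients when aggregating. Penalizing the weights by a $\chi^2$ divergence is a deliberate modeling choice in [6], and clipped affine weights arise from the prox-linear step of [7]. Both reappear below as side effects of local steps.

*Objectives of local-update methods.* Local steps move the fixed points of federated averaging [8], and for quadratic losses they produce an explicit surrogate objective [9]. The closest earlier work is by Charles and Rush [10]. They show that the server's vector field need not be a gradient, and they derive convergence results in cases where it is one. Those effects come from the model step and vanish with it. For the effect studied here, we characterize when an objective exists and prove convergence when it does not.

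*Two time scales.* Running an auxiliary variable faster than the model is classical [11], including for CVaR [12]. We use the Poisson-equation method [13]. Rates for variational inequalities with Markov noise, such as [14], assume monotonicity and a bound on the mixing time. Here monotonicity has to be proved, and the threshold chain need not have a unique stationary law.

*A note on terminology.* "Monotone" is meant in the sense of operator theory [15], [16]. The gap between monotonicity and cyclic monotonicity parallels the gap between the weak and strong axioms of revealed preference [18]. Our conversion of operator cycles into preference cycles is the usual quasi-linear argument; see [19].

### B. Motivation and Contributions

The first question in [1] is which objective agnostic averaging really minimizes. We put the same question to FedeRage. To our knowledge, its limit at a fixed horizon has not been identified before.

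**Contributions—**

- *Monotonicity.* The long-run weights are a monotone function of the losses, for every participation law, batch size and horizon (Theorem 1).
- *Convergence.* The unmodified algorithm approaches the corresponding equilibria at an explicit rate (Theorem 2).
- *Classification.* For $\alpha<1/2$, we determine exactly when those equilibria minimize an objective (Theorem 3), and we exhibit three-cycles (Proposition 2).
- *Remaining risk aversion.* Equilibria are mean–CVaR optimal up to $\tau\gamma^2(1-\alpha)/\alpha$, which is tight within a factor of four. Each client's weight stays within a factor $1\pm B/\tau$ of its weight under plain averaging (Proposition 1).

**Paper organization.** Section II fixes the model. Section III constructs the weights and their equilibria. Section IV proves convergence, Section V gives the classification, and Section VI concludes.

## II. Problem Definition

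### A. Participation and Loss Profiles

We use the random access model of [1]. In each round, a nonempty set $S\subseteq[N]$ is drawn from a law $\mathcal R$, independently of all other randomness. Put
$$a_i(S)=\frac{\mathbb 1\{i\in S\}}{|S|},\qquad p_i=\mathbb E\,a_i(S),$$
and discard clients with $p_i=0$. Client $i$ samples uniformly from the collection $\Xi_i$ of subsets of its dataset of a given size. It uses *full batches* if $|\Xi_i|=1$. Let $\Xi$ be the disjoint union of the $\Xi_i$.

A *profile* is a vector $x\in\mathbb R^\Xi$. The model $\theta$ has the loss profile $f(\theta)=(f(\theta;\xi))_{\xi\in\Xi}$, where $f(\theta;\xi)$ is the average loss on $\xi$. Write $\mathbb P_i$ and $\mathbb E_i$ for uniform sampling from $\Xi_i$, and set
$$\langle u,v\rangle_i=\mathbb E_i[uv],\qquad \langle u,v\rangle=\sum_ip_i\langle u,v\rangle_i,\qquad \|u\|_1=\langle |u|,\mathbf 1\rangle .$$

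Fix $\alpha\in(0,1)$ and $\gamma\in(0,1]$, and define
$$\kappa=1-\gamma+\frac\gamma\alpha,\qquad \nu=\gamma(\kappa-1)=\frac{\gamma^2(1-\alpha)}{\alpha}.$$
The intended objective is $\rho_0(f(\theta))$, where $\rho_0=(1-\gamma)\mathbb E+\gamma\,\mathrm{CVaR}^\alpha$ has the dual form
$$\rho_0(x)=\max_{w\in\mathcal W}\langle w,x\rangle,\qquad \mathcal W=\{w\in[1-\gamma,\kappa]^\Xi:\langle w,\mathbf 1\rangle=1\}.\tag{1}$$

**Assumption 1 (Convex Bounded Losses).** The constraint set $\mathcal C$ is convex and compact, with diameter $D$. On $\mathcal C$, each $f(\cdot;\xi)$ is convex, takes values in $[0,B]$, and has subgradients $\nabla f(\cdot;\xi)$ of norm at most $G$.

### B. FedeRage and Its Threshold Horizon

Start from $\theta^0\in\mathcal C$ and $\beta^0=0$. In round $t$, each client sets $(\theta_0,\beta_0)=(\theta^t,\beta^t)$. For $h=0,\dots,H-1$, it draws a fresh mini-batch $\xi_h$ and computes
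$$\begin{aligned}\hat w_h&=1-\gamma+\tfrac\gamma\alpha\,\mathbb 1\{f(\theta_h;\xi_h)\ge\beta_h\},\\ \theta_{h+1}&=\Pi_{\mathcal C}\big(\theta_h-\eta_\theta\hat w_h\nabla f(\theta_h;\xi_h)\big),\\ \beta_{h+1}&=\beta_h+\eta_\beta(\hat w_h-1).\end{aligned}$$
The server averages the pairs $(\theta_H,\beta_H)$ over $S^t\sim\mathcal R$. The output is $\bar\theta=\frac1T\sum_{t<T}\theta^t$.

The thresholds never leave $[-\gamma\eta_\beta,\,B+(\kappa-1)\eta_\beta]$, an interval of length $B'=B+\gamma\eta_\beta/\alpha$. We take the projection interval of [1] to contain it, so that projection is inactive. With $\tau=H\eta_\beta$, summing the threshold updates gives the conservation law
$$\boxed{\ \frac1H\sum_{h<H}\hat w_h=1+\frac{\beta_H-\beta_0}{\tau}.\ }\tag{2}$$

## III. Proposed Approach: Risk Equilibria

### A. The Threshold Flow

Let $\omega(z)$ equal $\{1-\gamma\}$, $[1-\gamma,\kappa]$ or $\{\kappa\}$ according as $z<0$, $z=0$ or $z>0$. If $w\in\omega(x-\zeta)$ and $w'\in\omega(x'-\zeta')$ coordinatewise, for scalars $\zeta,\zeta'$, then monotonicity of $\omega$ gives
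$$\langle w-w',\mathbf 1\rangle_i\,(\zeta-\zeta')\le\langle w-w',x-x'\rangle_i.\tag{3}$$

Freeze a profile $x$. The continuous version of client $i$'s threshold update is
$$\dot\zeta(s)=\langle w_s,\mathbf 1\rangle_i-1,\qquad w_s\in\omega(x-\zeta(s))\text{ on }\Xi_i,\qquad 0\le s\le\tau .\tag{4}$$
A solution moves with velocity $\frac\gamma\alpha(\mathbb P_i(x>\zeta)-\alpha)$ toward the quantile interval $\{z:\mathbb P_i(x>z)\le\alpha\le\mathbb P_i(x\ge z)\}$, and it stops on arrival. By (3), this solution is unique. We give equal weights to tied mini-batches, which determines $w_s$ for almost every $s$.

For the starting value $\zeta$, let $\Phi_i(x,\zeta)$ be the endpoint of the flow. Let $U(x,\zeta)\in\mathbb R^\Xi$ equal $\frac1\tau\int_0^\tau w_s\,ds$ on each $\Xi_i$. As in (2),
$$\langle U(x,\zeta),\mathbf 1\rangle_i=1+\frac{\Phi_i(x,\zeta)-\zeta}{\tau}.\tag{5}$$
Server averaging produces the *threshold chain*
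$$\zeta^{t+1}=\sum_ia_i(S^t)\,\Phi_i(x,\zeta^t).\tag{6}$$

### B. The Effective Weights

The chain may forget its starting point slowly, or never. The weights always forget it.

**Lemma 1 (Forgetting).** *The chain (6) has a stationary law on $[\min x,\max x]$. The vector*
$$\boxed{\,W(x)=\mathbb E_{\zeta\sim\pi}\,U(x,\zeta)\,}$$
*is the same for all compactly supported stationary laws $\pi$. It lies in $\mathcal W$ and satisfies $W(x+c\mathbf 1)=W(x)$. If $x\in[0,B]^\Xi$, there is a function $\Psi:[0,B]\to\mathbb R^\Xi$ with $\|\Psi\|_1\le B/\tau$ and*
$$U(x,\zeta^t)-W(x)=\Psi(\zeta^t)-\mathbb E[\Psi(\zeta^{t+1})\mid\zeta^t].\tag{7}$$

*Proof.* Start two flows at $\zeta\le\tilde\zeta$. By uniqueness they coincide once they meet, so they remain ordered. Before they meet, the lower flow gives every mini-batch at least as much weight as the upper one. Hence $U(x,\zeta)\ge U(x,\tilde\zeta)$ coordinatewise. By (5), each $\Phi_i(x,\cdot)$ is nondecreasing and 1-Lipschitz, and
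$$\tau\|U(x,\zeta)-U(x,\tilde\zeta)\|_1=(\tilde\zeta-\zeta)-\sum_ip_i\big(\Phi_i(x,\tilde\zeta)-\Phi_i(x,\zeta)\big).$$
Two chains driven by the same sets therefore remain ordered, and the right side is the expected decrease of their distance. Telescoping gives
$$\sum_{t\ge0}\mathbb E\|U(x,\zeta^t)-U(x,\tilde\zeta^t)\|_1\le\frac{\mathbb E|\zeta^0-\tilde\zeta^0|}{\tau}.\tag{8}$$

The transition maps are continuous and preserve every interval containing $[\min x,\max x]$, so a stationary law exists. Applying (8) to two stationary chains shows that $W$ is well defined. Stationarity and (5) give $\langle W,\mathbf 1\rangle=1$, and translation invariance is immediate.

Finally, put $\Psi(\zeta)=\sum_{t\ge0}\big(\mathbb E[U(x,\zeta^t)\mid\zeta^0=\zeta]-W(x)\big)$. Comparison with a stationary chain in (8) proves convergence and the bound. Conditioning on the first step gives (7). ∎

**Theorem 1 (Monotonicity).** *For all profiles $x,x'$,*
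$$\boxed{\ \langle W(x)-W(x'),\,x-x'\rangle\ge0.\ }$$

*Proof.* Run stationary chains $\zeta^t$ for $x$ and $\tilde\zeta^t$ for $x'$, driven by the same sets. Along client $i$'s two flows, (3) gives
$$\tfrac12\tfrac{d}{ds}(\zeta-\tilde\zeta)^2\le\langle w_s-\tilde w_s,x-x'\rangle_i .$$
Integrate over $[0,\tau]$, apply Jensen's inequality to the server's average, and take expectations:
$$\mathbb E(\zeta^{t+1}-\tilde\zeta^{t+1})^2\le\mathbb E(\zeta^t-\tilde\zeta^t)^2+2\tau\langle W(x)-W(x'),x-x'\rangle .$$
If the last term were negative, iterating would make a mean square negative. ∎

### C. Equilibrium (Primal) Interpretation

Ties can make $W$ discontinuous. Let $\overline W(x)$ be the convex hull of all limits of $W(x_n)$ as $x_n\to x$. This correspondence is upper semicontinuous, has nonempty compact convex values in $\mathcal W$, and inherits monotonicity.

We call $\theta^*$ a *risk equilibrium* if
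$$\boxed{\ \theta^*\in\operatorname*{argmin}_{\theta\in\mathcal C}\,\langle w^*,f(\theta)\rangle\quad\text{for some }w^*\in\overline W(f(\theta^*)).\ }$$
Such a model is optimal for the weights that it induces. Let $\mathcal E$ be the set of equilibria, and let $K$ be the convex hull of $f(\mathcal C)$. By convexity of the losses, every $y\in K$ satisfies $y\ge f(\theta')$ for some $\theta'\in\mathcal C$.

The next lemma is Minty's argument [16], applied to profiles.

**Lemma 2 (Equilibrium Criterion).** *The set $\mathcal E$ is nonempty, and $\theta\in\mathcal E$ if and only if*
$$\langle W(y),f(\theta)-y\rangle\le0\quad\text{for all }y\in K.\tag{9}$$
*In particular, $\mathcal E$ is convex and compact.*

*Proof.* For existence, apply Kakutani's theorem on $\mathcal C\times\mathcal W$ to
$$(\theta,w)\mapsto\operatorname*{argmin}_{\mathcal C}\langle w,f(\cdot)\rangle\times\overline W(f(\theta)).$$
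Put $x=f(\theta)$. If $\theta$ is an equilibrium with weight $w$, then $\langle W(y),y-x\rangle\ge\langle w,y-x\rangle\ge0$ on $K$.

Conversely, apply (9) at $x+s(y-x)$ and let $s\downarrow0$. This gives $\max_{w\in\overline W(x)}\langle w,y-x\rangle\ge0$ for each $y\in K$. The minimax theorem supplies one $w$ that works for all $y$. ∎

### D. Distributionally Robust (Dual) Interpretation

An equilibrium weight belongs to the ambiguity set $\mathcal W$, but it need not be a worst case. The horizon controls the difference.

**Proposition 1 (Remaining Risk Aversion).** *Every equilibrium pair $(\theta^*,w^*)$ satisfies*
$$|\langle w^*,\mathbf 1\rangle_i-1|\le\frac B\tau\ \text{ for all }i,\qquad \rho_0(f(\theta^*))\le\min_{\mathcal C}\rho_0\circ f+\nu\tau .$$

*Proof.* By (5), $|\langle W(x),\mathbf 1\rangle_i-1|\le(\max x-\min x)/\tau$. This bound passes to $\overline W$ and gives the first claim.

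Let $v$ attain the maximum in (1), and put $v_i=\langle v,\mathbf 1\rangle_i$. Along client $i$'s flow $\zeta_i(s)$, we have $(v-w_s)(x-\zeta_i)\le0$ coordinatewise. Thus $\langle v-w_s,x\rangle_i\le(v_i-1-\dot\zeta_i)\zeta_i$. Starting from a stationary $\zeta$ and integrating,
$$\tau\langle v-W(x),x\rangle\le\sum_ip_i(v_i-1)\,\mathbb E\!\int_0^\tau\!(\zeta_i(s)-\zeta)\,ds-\frac12\Big(\sum_ip_i\mathbb E\Phi_i^2-\mathbb E\zeta^2\Big),$$
where we used $\sum_ip_i(v_i-1)=0$. The last parenthesis is nonnegative by Jensen's inequality and stationarity. Also $|\zeta_i(s)-\zeta|\le|\Phi_i-\zeta|$.

For $i\sim p$, both $v_i-1$ and $(\Phi_i-\zeta)/\tau$ are centered and lie in $[-\gamma,\kappa-1]$. Their second moments are therefore at most $\nu$. Cauchy–Schwarz gives $\rho_0(x)\le\langle W(x),x\rangle+\nu\tau$, and this also passes to $\overline W$. To finish, use
$$\langle w^*,f(\theta^*)\rangle\le\langle w^*,f(\theta)\rangle\le\rho_0(f(\theta)).\qquad∎$$

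Mean–CVaR can multiply a rare client's influence by $\kappa$. At horizon $\tau$, FedeRage multiplies it by at most $1+B/\tau$, however small $\alpha$ is.

## IV. Convergence for Convex Losses

We now return to the actual algorithm, with finite $H$, sampled mini-batches and moving local models. Put
$$\sigma=H\eta_\theta,\qquad\Lambda=1+B'/\tau .$$
Fix $y\in K$ and $\theta'\in\mathcal C$ with $f(\theta')\le y$. Alongside the algorithm, run the chain (6) for $y$ from $\zeta^0=0$, using the same sets $S^t$. Let $\mathbb E_t$ denote expectation given the history before round $t$.

Within a round, let $x_{i,h}$ be the loss profile of client $i$'s model at step $h$. Let $u_{i,h}\in\omega(x_{i,h}-\beta_{i,h})$ list the weights that the algorithm would give to the possible mini-batches. Let $m_{t,i}\in[0,\Lambda]$ be the client's average weight (2). Define
$$A_t=\sum_i\frac{p_i}H\sum_{h<H}\mathbb E_t\langle u_{i,h},x_{i,h}-y\rangle_i,\qquad m_t=\sum_ip_i\mathbb E_tm_{t,i}=1+\frac{\mathbb E_t\beta^{t+1}-\beta^t}\tau .$$

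As in [1, Lemma 4], the independence of $S^t$ gives, for convex $\varphi$ and local outputs $Z_i$,
$$\mathbb E_t\varphi\Big(\sum_ia_i(S^t)Z_i\Big)\le\sum_ip_i\mathbb E_t\varphi(Z_i).\tag{10}$$
Client $i$'s model travels at most $\sigma Gm_{t,i}$ in a round. Hence
$$\|x_{i,h}-f(\theta^t)\|_\infty\le\sigma G^2m_{t,i},\qquad\mathbb E_t\|f(\theta^{t+1})-f(\theta^t)\|_\infty\le\sigma G^2m_t.\tag{11}$$

### A. Preliminary Lemmata

**Lemma 3 (Model Progress).**
$$A_t\le\frac{\|\theta^t-\theta'\|^2-\mathbb E_t\|\theta^{t+1}-\theta'\|^2}{2\sigma}+\frac12\sigma G^2\Lambda m_t .$$

*Proof.* Nonexpansiveness of the projection, convexity and $f(\theta')\le y$ give
$$\|\theta_{h+1}-\theta'\|^2\le\|\theta_h-\theta'\|^2-2\eta_\theta\hat w_h\big(f(\theta_h;\xi_h)-y(\xi_h)\big)+\eta_\theta^2G^2\hat w_h^2 .$$
The weights are nonnegative, so $\sum_h\hat w_h^2\le H^2m_{t,i}^2\le H^2\Lambda m_{t,i}$. Sum over $h$, take expectations and apply (10). ∎

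**Lemma 4 (Threshold Tracking).** *Let $c=(\kappa-1-\gamma)\eta_\beta$ and $V_t=(\beta^t-\zeta^t)^2-c\beta^t$. Then*
$$\langle U(y,\zeta^t),f(\theta^t)-y\rangle\le A_t+\frac{V_t-\mathbb E_tV_{t+1}}{2\tau}+\sigma G^2\Lambda m_t+\nu\eta_\beta .$$

*Proof.* Fix a client, omit its index, and write $\eta=\eta_\beta$. Let $(\zeta(s),w_s)$ be its flow for $y$, started at $\zeta^t$. On the interval $I=[h\eta,(h+1)\eta]$, define
$$v_h=\frac1\eta\int_Iw_s\,ds,\qquad r(s)=\zeta(s)-\zeta(h\eta),\qquad r_1=r((h+1)\eta),\qquad\bar r=\frac1\eta\int_Ir(s)\,ds .$$
Put $e_h=\beta_h-\zeta(h\eta)$ and $\delta=\beta_{h+1}-\beta_h$. Let $\mathbb E'$ average over $\xi_h$ only, and set $\bar\delta=\mathbb E'\delta$.

Integrating (3) over $I$ gives
$$\eta\langle u_h-v_h,x_h-y\rangle_i\ge\int_I\Big(\frac{\bar\delta}\eta-\dot r\Big)(e_h-r)\,ds=(\bar\delta-r_1)e_h-\bar\delta\bar r+\frac{r_1^2}2 .$$
Since $e_{h+1}=e_h+\delta-r_1$, it follows that
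$$\tfrac12\mathbb E'[e_{h+1}^2-e_h^2]\le\eta\langle u_h-v_h,x_h-y\rangle_i+\tfrac12\mathbb E'\delta^2-\bar\delta(r_1-\bar r).$$

The increment $\delta$ equals $-\gamma\eta$ or $(\kappa-1)\eta$, so $\delta^2=\nu\eta^2+c\delta$. Both $\bar\delta$ and $2(r_1-\bar r)$ lie in $[-\gamma\eta,(\kappa-1)\eta]$, so $-\bar\delta(r_1-\bar r)\le\nu\eta^2/2$. Therefore
$$\tfrac12\mathbb E'\big[e_{h+1}^2-e_h^2-c\delta\big]\le\eta\langle u_h-v_h,x_h-y\rangle_i+\nu\eta^2 .$$
Sum over $h$, divide by $\tau$, and apply (10) to the convex function $(\beta-\zeta)^2-c\beta$. This yields
$$\sum_i\frac{p_i}H\sum_h\mathbb E_t\langle v_{i,h},x_{i,h}-y\rangle_i\le A_t+\frac{V_t-\mathbb E_tV_{t+1}}{2\tau}+\nu\eta .$$
The $v_{i,h}$ are nonnegative and average to $U(y,\zeta^t)$ on $\Xi_i$. By (5), $\langle U(y,\zeta^t),\mathbf 1\rangle_i\le\Lambda$. By (11), replacing $x_{i,h}$ with $f(\theta^t)$ therefore costs at most $\sigma G^2\Lambda m_t$. ∎

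### B. Convergence to Equilibrium

**Theorem 2 (Convergence at a Fixed Horizon).** *Let Assumption 1 hold, let $T\ge\Lambda$, and choose $H\eta_\theta=D/(G\sqrt{10\Lambda T})$. For every participation law,*
$$\boxed{\ \sup_{y\in K}\mathbb E\langle W(y),f(\bar\theta)-y\rangle\le\varepsilon:=GD\sqrt{\frac{10\Lambda}T}+\frac{5B'^2}{2\tau T}+\frac{\nu\tau}H .\ }$$
*Moreover:*

*(a) Every equilibrium pair satisfies $\mathbb E\langle w^*,f(\bar\theta)-f(\theta^*)\rangle\le\varepsilon$. If the losses are $\mu$-strongly convex, then $\mathbb E\|\bar\theta-\theta^*\|^2\le2\varepsilon/\mu$.*

*(b) As $T,H\to\infty$ with $\tau$ fixed, $\operatorname{dist}(\bar\theta,\mathcal E)\to0$ in probability.*

*Proof.* Put $z_t=f(\theta^t)-y$, take $\Psi$ from Lemma 1 for the profile $y$, and define
$$L_t=\frac{\|\theta^t-\theta'\|^2}{2\sigma}+\frac{V_t}{2\tau}-\langle\Psi(\zeta^t),z_t\rangle .$$
By (7), (11) and $\|\Psi\|_1\le\Lambda$,
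$$\langle W(y),z_t\rangle\le\langle U(y,\zeta^t),z_t\rangle-\langle\Psi(\zeta^t),z_t\rangle+\mathbb E_t\langle\Psi(\zeta^{t+1}),z_{t+1}\rangle+\sigma G^2\Lambda m_t .$$
Lemmata 3 and 4 now give
$$\langle W(y),z_t\rangle\le L_t-\mathbb E_tL_{t+1}+\tfrac52\sigma G^2\Lambda m_t+\nu\eta_\beta.\tag{12}$$

We have $V_0=0$, $V_T\ge-B'^2$ and $|\langle\Psi,z_t\rangle|\le B^2/\tau$. Hence, on every sample path,
$$L_0-L_T\le\frac{D^2}{2\sigma}+\frac{5B'^2}{2\tau}.$$
Also $\sum_{t<T}\mathbb Em_t=T+\mathbb E\beta^T/\tau\le2T$. Average (12) over $t$, and use convexity of $\langle W(y),f(\cdot)\rangle$:
$$\mathbb E\langle W(y),f(\bar\theta)-y\rangle\le\frac{D^2}{2\sigma T}+5\sigma G^2\Lambda+\frac{5B'^2}{2\tau T}+\nu\eta_\beta=\varepsilon .$$

*(a)* Put $x^*=f(\theta^*)$ and $\bar x=\mathbb Ef(\bar\theta)\in K$. For $y=x^*+s(\bar x-x^*)$ with $0<s<1$, monotonicity gives
$$(1-s)\langle w^*,\bar x-x^*\rangle\le\langle W(y),\bar x-y\rangle\le\varepsilon .$$
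Let $s\downarrow0$. For strongly convex losses, $\langle w^*,f(\cdot)\rangle$ is $\mu$-strongly convex and minimized at $\theta^*$, which gives the distance bound.

*(b)* The increments of $L_t$ are bounded by $GD\Lambda+\mathcal O(B'^2/\tau)$, uniformly in $T$ and $H$. The martingale $\sum_{t<T}(L_{t+1}-\mathbb E_tL_{t+1})$ thus has $L^2$ norm $\mathcal O(\sqrt T)$. Summing (12) along sample paths gives, for each $y\in K$,
$$\mathbb E\big[\langle W(y),f(\bar\theta)-y\rangle\big]_+\le\varepsilon+\mathcal O(T^{-1/2})\longrightarrow0 .$$
Fix $r>0$. By Lemma 2, the compact set $\{\theta\in\mathcal C:\operatorname{dist}(\theta,\mathcal E)\ge r\}$ is covered by finitely many open sets $\{\langle W(y),f(\theta)-y\rangle>c_y\}$ with $c_y>0$. Markov's inequality and a union bound finish the proof. ∎

**Remark 1 (The Price of Risk Aversion).** If $H\ge\gamma\tau/(\alpha B)$, then $B'\le2B$. The terms that decay with $T$ are then bounded independently of $\alpha$ and $\gamma$, in contrast with the factor $\kappa$ in [1]. The risk parameters determine only how many local steps are needed. This does not speed up mean–CVaR minimization, since the target has changed. The theorem is informative when the model is slow relative to the threshold.

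## V. When Is There an Objective?

Fix $\mathcal R$, the dataset and batch sizes, and $(\alpha,\gamma,\tau)$. We say that FedeRage *has an objective* if, for every family of losses satisfying Assumption 1 on a set $\Theta$, some function $J:\Theta\to\mathbb R$ satisfies $\mathcal E=\operatorname{argmin}_{\mathcal C}J$ for all compact convex $\mathcal C\subseteq\Theta$. The function $J$ may depend arbitrarily on the losses, and no regularity is required.

### A. Potentials and Cycles

Let $\mathcal X$ be the linear space of profiles obtained by averaging real numbers attached to the data points. It contains $\mathbf 1$. A *potential* is a convex function $\rho$ on $\mathcal X$ with
$$\rho(x')\ge\rho(x)+\langle W(x),x'-x\rangle\quad\text{for all }x,x'\in\mathcal X.$$
Its increments are the line integrals of $W$. By Rockafellar's theorem [17, Theorem 24.8], a potential exists unless there are $x^0,\dots,x^n=x^0$ in $\mathcal X$ with
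$$\sum_{k<n}\langle W(x^k),x^{k+1}-x^k\rangle>0.\tag{13}$$

**Lemma 5 (Preference Cycles).** *If (13) holds, there are nonnegative linear losses on a simplex with vertices $e_0,\dots,e_n=e_0$ such that $e_k$ is the only equilibrium on the edge $[e_k,e_{k+1}]$. Consequently there is no objective.*

*Proof.* Replacing each $x^k$ by $x^k+c_k\mathbf 1$ adds $c_{k+1}-c_k$ to the $k$th term of (13). Choose the shifts so that all terms are equal, and hence positive. A further common shift makes all data-point losses nonnegative.

Let $f$ be linear with $f(e_k)=x^k$. On the $k$th edge, $e_k$ is an equilibrium with weight $W(x^k)$. Every other point violates (9) at $y=x^k$. An objective would therefore satisfy $J(e_0)<J(e_1)<\dots<J(e_0)$. ∎

### B. The Classification

With full batches, $\Xi=[N]$ and the flow is explicit. Put $d_-=\gamma\tau$ and $d_+=(\kappa-1)\tau$, and let $\operatorname{clip}$ denote projection onto $[-d_-,d_+]$. Then
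$$\Phi_i(x,\zeta)=\zeta+\operatorname{clip}(x_i-\zeta),\qquad W_i(x)=1+\tfrac1\tau\mathbb E_\pi\operatorname{clip}(x_i-\zeta).\tag{14}$$
In this case $W$ is continuous. Indeed, weak limits of stationary laws are stationary, and $W$ does not depend on the law chosen.

**Theorem 3 (Existence of an Objective).** *Let $\alpha<1/2$. FedeRage has an objective if and only if one of the following holds:*

1. *$N=1$;*
2. *all batches are full and $N=2$;*
3. *all batches are full and $\mathcal R([N])=1$.*

*In case 1 the objective is $\rho_0\circ f$. In case 3 it is $\rho_\tau\circ f$, where*
$$\boxed{\ \rho_\tau(x)=\max_{w\in\mathcal W}\Big\{\langle w,x\rangle-\frac\tau2\langle w-\mathbf 1,w-\mathbf 1\rangle\Big\}.\ }\tag{15}$$
*In all remaining cases there is a preference cycle as in Lemma 5.*

*Proof.* *(i) Sufficiency.* Suppose that a potential $\rho$ exists on all of $\mathbb R^\Xi$. Then $\overline W\subseteq\partial\rho$, so equilibria minimize $\rho\circ f$. Conversely, $\rho$ is nondecreasing because $W\ge0$. A minimizer $\theta$ therefore satisfies
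$$\langle W(y),f(\theta)-y\rangle\le\rho(f(\theta))-\rho(y)\le0\quad\text{for all }y\in K,$$
and is an equilibrium. It remains to find the potentials.

In case 1, a point mass at a quantile $\zeta$ is stationary. The resting weight has mean one and maximizes $w(x-\zeta)$ coordinatewise, so it attains (1).

In case 2, $p_1W_1(x)=g(x_1-x_2)$ for a function $g$ that is nondecreasing by Theorem 1. A potential is $x_2+\int_0^{x_1-x_2}g$.

In case 3, choose $\zeta$ with $\sum_i\operatorname{clip}(x_i-\zeta)=0$. Its point mass is stationary. Then (14) is the optimality condition for (15), with $\zeta$ as the multiplier of the mean constraint. Hence $W=\nabla\rho_\tau$.

*(ii) Necessity of full batches.* Let $N\ge2$, and suppose that client $j$ does not use full batches. Split $\Xi_j$ according to whether a batch contains one fixed data point. Call the smaller part $A$, and let $q\in(0,1/2]$ be its probability. Consider the profiles in $\mathcal X$ equal to $s$ on $A$, to $t$ on $\Xi_j\setminus A$, and to $0$ elsewhere, where $0<t/2<s<t$.

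Since $1-q>\alpha$, client $j$ has quantile $t$. The others have quantile $0$. For small $t$, all flows started in $[0,t]$ arrive before time $\tau$, so the stationary threshold is $a_j(S)t$. Put
$$P=\mathbb P(a_j<1)>0,\qquad P'=\mathbb E[a_j;\,a_j<1]\le P/2 ,$$
where we used that $a_j<1$ implies $a_j\le1/2$.

Client $j$'s flow spends expected time $(Ps-P't)/(\kappa-1)$ below $s$. Together with (5), this determines the weights on the two parts:
$$W_A=1-\gamma+\frac{Ps-P't}{(1-\alpha)\tau},\qquad qW_A+(1-q)W_{A^c}=1+\frac{(1-p_j)t}\tau .$$
A potential would force $\partial_t(qW_A)=\partial_s((1-q)W_{A^c})$, that is, $P'=P$. This is false, so Lemma 5 applies.

*(iii) Necessity of full participation.* Now let batches be full, $N\ge3$ and $\mathcal R([N])<1$. Note that $d_-<d_+$ because $\alpha<1/2$. Suppose that a potential $\rho$ exists. It is differentiable, since $W$ is continuous.

Let $x^0$ vanish outside one coordinate $j$, and suppose its chain preserves an interval $[-\ell,0]$ with $\ell\le d_-$. We claim that
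$$W_j(x^0+sz)=W_j(x^0)\quad\text{for small }s,\text{ whenever }z_j=0\text{ and }\langle z,\mathbf 1\rangle=0.\tag{16}$$
The maps (14) are nondecreasing in $(x,\zeta)$ and commute with translations. Thus, if $\|x-x^0\|_\infty\le r$, the chain for $x$ preserves $[-\ell-r,r]$. We use a stationary law on this interval. For small $r$, no client $k\ne j$ is ever clipped, so $W_k(x)=1+(x_k-\mathbb E\zeta)/\tau$.

It follows that $\langle W(x),z\rangle=\langle x,z\rangle/\tau$, which does not depend on $x_j$. Hence $\rho(x+sz)-\rho(x)$ does not depend on $x_j$ near $x^0$. Differentiating in $x_j$ proves (16). We now contradict it in two cases.

*Case A: some $S^*$ in the support of $\mathcal R$ has $|S^*|\le N-2$.* Choose $j\notin S^*$, and take $x^0_j=-d_-$ and $\ell=d_-$. Near $x^0$, equation (14) and $\langle W,\mathbf 1\rangle=1$ give
$$\tau(W_j(x)-1)=x_j-\langle x,\mathbf 1\rangle+(1-p_j)\,\mathbb E(\zeta-x_j-d_-)_+ .$$
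At $x^0$ the last expectation is zero.

Let $z$ equal $1$ on $S^*$, $0$ at $j$, and a negative constant elsewhere, chosen so that $\langle z,\mathbf 1\rangle=0$. At $x^0+sz$ with $s>0$, a round with the set $S^*$ ends at $\zeta=s$. The last expectation is then positive, and the other terms are unchanged. This contradicts (16).

*Case B: every set in the support has at least $N-1$ elements.* Some $S^*=[N]\setminus\{k\}$ is in the support. Choose $j\ne k$, and take $\ell=d_-/(N-2)$ and $x_j^0=-d_--\ell$. On $[-\ell,0]$, the chain is $\zeta\mapsto a_j(S)(\zeta-d_-)$. It preserves that interval because $a_j\le1/(N-1)$. Client $j$ is always clipped, so $W_j(x^0)=1-\gamma$.

Let $z$ equal $-1$ on $S^*\setminus\{j\}$, $0$ at $j$, and a positive number at $k$, with $\langle z,\mathbf 1\rangle=0$. For small $s>0$, (16) forces client $j$ to remain clipped almost surely at $x^0+sz$. Thus $\zeta\ge-\ell$ almost surely. But a round with $S^*$ then acts by
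$$\zeta\mapsto\frac{\zeta-d_--(N-2)s}{N-1},$$
a contraction with fixed point $-\ell-s$. A long enough run of such rounds has positive probability and takes $\zeta$ below $-\ell$, a contradiction.

No potential exists in either case, and Lemma 5 applies. ∎

**Remark 2 (Long Horizons).** Theorem 3 places no restriction on the range of the losses. If batches are full and $B\le\min\{d_-,d_+\}$, then (14) never clips on $[0,B]^N$. There, $W(x)=\mathbf 1+(x-\langle x,\mathbf 1\rangle\mathbf 1)/\tau$. By Lemma 2, for every participation law the equilibria are the minimizers of
$$\mathbb E_{i\sim p}f_i(\theta)+\frac1{2\tau}\operatorname{Var}_{i\sim p}f_i(\theta).$$
Both risk parameters have disappeared from the limit.

**Remark 3 (Tightness of Proposition 1).** In case 3, take $\alpha=1/N$, and let $x$ equal $\gamma\tau/(2\alpha)$ at one client and $0$ elsewhere. Then
$$\langle W(x),x\rangle=\frac{\gamma\tau}2+\frac{\nu\tau}4,\qquad\rho_0(x)=\frac{\gamma\tau}2+\frac{\nu\tau}2 .$$
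On the segment from $x$ to $c\mathbf 1$, with $c$ slightly above $\langle W(x),x\rangle$, the only equilibrium is $x$. Its excess mean–CVaR is arbitrarily close to $\nu\tau/4$.

### C. Cycles of Length Three

Theorem 1 rules out (13) for $n=2$. That is all one can rule out in general.

**Proposition 2 (Three-Cycles).** *For all $\alpha\in(0,1)$, $\gamma\in(0,1]$ and $\tau>0$, there is a two-client system with batch size one that has a preference cycle of length three.*

*Proof.* Select one of the two clients uniformly in each round. Give client 2 zero loss. Divide client 1's data into seven groups with losses $y_1<\dots<y_7$, where $y_1>y_0=0$. Let the fraction of its data in groups $k,\dots,7$ be $\alpha+g_k$, where $1-\alpha=g_1>\dots>g_7>0$.

For small $y_7$, all flows arrive within the horizon. The stationary threshold is then $0$ or $y_7$ with equal probability. Client 1's resting weight $w^\circ$ does not depend on $y$.

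Pair the weights with another profile $y'$ that is constant on the groups and zero on client 2, and write $\Delta y_k=y_k-y_{k-1}$. Started at $0$, client 1's flow spends time $\alpha\Delta y_k/(\gamma g_k)$ in $(y_{k-1},y_k)$. During that time,
$$\langle w_s-w^\circ,y'\rangle_1=\frac\gamma\alpha\Big(\mathbb E_1[y';\text{group}\ge k]-\alpha y_7'\Big)=\frac\gamma\alpha\sum_lg_{\max(k,l)}\Delta y'_l .$$
Therefore
$$\langle W(y),y'\rangle=\tfrac12\langle w^\circ,y'\rangle_1+\frac{Q(y,y')}{4\tau},\qquad Q(y,y')=\sum_{k,l}\frac{g_{\max(k,l)}}{g_k}\Delta y_k\Delta y_l' .$$
With a large dataset, all ratios $g_{k+1}/g_k$ can be made arbitrarily small. The form $Q$ then tends to $Q_0(y,y')=\sum_k\Delta y_k\,y_k'$.

Let $\lambda=e^{2\pi\mathrm i/3}$ and $\chi=e^{2\pi\mathrm i/7}$. For $r\in\mathbb Z/3\mathbb Z$, set $u_k^r=\operatorname{Re}[\lambda^r(\chi^k-1)]$. The identity $\sum_r\operatorname{Re}(\lambda^ra)\operatorname{Re}(\lambda^rb)=\frac32\operatorname{Re}(\bar ab)$ gives
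$$\sum_rQ_0(u^r,u^{r+1}-u^r)=\tfrac{21}2\operatorname{Re}\big[(\lambda-1)(1-\chi)\big].$$
The number in brackets has argument $\pi/3+\pi/7<\pi/2$, so the sum is positive. It remains positive for $Q$ close to $Q_0$. The three profiles $y+su^r$ thus satisfy (13) for small $s>0$, and Lemma 5 applies. ∎

By Theorem 2(b), the algorithm itself follows these cycles as $T,H\to\infty$ with $\tau$ fixed.

## VI. Conclusion and Future Work

At a fixed threshold horizon, FedeRage solves a monotone equilibrium problem. For $\alpha<1/2$, this is a minimization problem for all convex losses only in the three cases of Theorem 3. The horizon should therefore be tuned as a risk parameter: the mean–CVaR error is at most $\nu\tau$, and no client's influence grows by more than a factor $1+B/\tau$.

**Future Directions—**

- *Few local steps.* Theorem 2 locates the limit only up to the term $\nu\tau/H$. The exact behavior at fixed $H$ remains open.
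- *Mild risk aversion.* We have not classified the existence of an objective for $\alpha\ge1/2$. The other results hold for all $\alpha\in(0,1)$.
- *Optimal rates.* The leading dependence on $\tau$ agrees with that for $\chi^2$-penalized minimization in [6], but we have not proved a lower bound for the equilibrium problem.
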